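# Convex Enough: Sharp Collapse Thresholds for Non-autoregressive Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex learning trains a text generator by maximizing $\mathbb E[q(x)^{k/T}]$, where $q$ is the model and $T$ is the sentence length. Its theory guarantees a one-hot optimum only for $k\ge T$, yet it greatly improves non-autoregressive models at $k\le 8$. We ask how large $k$ must be before such a model stops mixing sentences. Suppose that valid sentences differ in at least $\delta T$ positions and that the most probable one has probability at least $1/M$. We show that the optimal non-autoregressive model is exactly one-hot on a most probable sentence once $k$ exceeds $\log M/\Phi(\delta-\delta/M)$, where $\Phi$ is an explicit piecewise linear function. For some small $M$ our proof loses up to 3%. The threshold is independent of length and vocabulary, and it is attained: for suitable data, every smaller exponent returns exactly the maximum likelihood solution. We also find the sharp threshold above which all local optima are one-hot, which is linear in $M$, and we give versions for clustered and unseparated data. The proofs rest on a sharp Shannon entropy form of Plotkin's bound. The same method gives the entropy contraction coefficient of every 2-design, extending a theorem of Bristiel and Caputo.

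## 1 Introduction

Closed-ended text generation tasks ask for one output but admit many. This is a particular problem for non-autoregressive (NAR) models, which predict all positions independently [11, 12]. Under maximum likelihood estimation (MLE), such a model learns the marginal at each position [14], so its output can combine pieces of several valid sentences. This is known as the multi-modality problem.

Shao et al. [19] proposed convex learning as a remedy. They proved that a convex criterion has a one-hot optimum. Because such criteria have vanishing gradients, they trained with $q(x)^{k/T}$ for $k\le 8$. This criterion is strictly concave on sentences longer than $k$, and there their theory says only that an unrestricted model becomes sharper than the data. Nevertheless, their NAR models gained between 3.8 and 9.3 BLEU, while their autoregressive Transformer gained less than 0.6.

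This contrast suggests that the factorization itself supplies some of the missing convexity. An autoregressive model that hedges between two sentences pays once, at the first difference. A NAR model pays at every difference. We therefore ask: **how large must $k$ be for the optimal NAR model to be exactly one-hot?**

If valid sentences differ in at least $d$ positions, Shearer's inequality [6] shows that $k>T-d+1$ suffices. This is still linear in the length. We obtain a sharp answer that does not involve the length:

- The optimum collapses to a most probable sentence above an explicit exponent $k_c$, which is logarithmic in the ambiguity of the data (Theorems 1 and 2).
- Below $k_c$, convex learning can leave the MLE solution unchanged (Theorem 3).
- Removing every mixed local optimum takes an exponentially larger exponent, which we also determine (Theorem 4).
- Close paraphrases do not destroy these effects (Theorems 5 and 6).

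## 2 Preliminaries

### 2.1 Convex Learning

Fix an input context, a length $T$ and a finite vocabulary $\mathcal V$. Let $p$ be the data distribution on $\mathcal V^T$. We call the sentences in its support *references*. For $k>0$, the exponential convex-composition loss of [19] is $-F(q)$, where

$$F(q)=\sum_x p(x)\,q(x)^{\alpha},\qquad \alpha=k/T .$$

For $k<T$, Hölder's inequality shows that the maximizer over all distributions is proportional to $p^{T/(T-k)}$. An ideal autoregressive model therefore keeps every reference. At $T=30$ and $k=5$, it learns a distribution proportional to $p^{1.2}$.

### 2.2 Non-autoregressive Models

A NAR model is a product $q(x)=\prod_t q_t(x_t)$ with arbitrary factors. From now on, *optimal* and *locally optimal* refer to maximizing $F$ over NAR models. The *MLE solution* is $q_t=p_t$, where a subscript $t$ denotes the marginal at position $t$.

Logarithms are natural. We write $H$ for Shannon entropy, $h$ for binary entropy, $D$ for KL divergence and $d$ for Hamming distance. For a distribution $r$ on sentences, put $\bar H(r)=\frac1T\sum_tH(r_t)$.

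## 3 Approach

We first introduce two parameters of the data and the thresholds they define. We then treat global optima, local optima and weaker forms of separation. All proofs are in Appendix A.

### 3.1 General Framework

Let $\delta\in(0,1]$ and let $M\ge2$ be an integer. A set of sentences is *$\delta$-separated* if any two of them differ in at least $\delta T$ positions.

**Assumption 1 (Separation).** The references are $\delta$-separated.

**Assumption 2 (Bounded Ambiguity).** The largest data probability satisfies $p_{\max}\ge 1/M$.

Assumption 1 models syntactic ambiguity [21], where moving one phrase displaces many tokens. It is relaxed in Section 3.4. Assumption 2 holds when there are at most $M$ references, but it also allows any number of rare ones.

Let $\Phi$ and $\Lambda$ be the piecewise linear functions on $[0,1)$ with nodes

$$\Phi(1-1/j)=\log j,\qquad \Lambda(1-1/j)=j-1,\qquad j=1,2,\dots$$

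Both are increasing and convex. On $[0,\frac12]$ they are $\Phi(y)=2y\log 2$ and $\Lambda(y)=2y$. Define

$$s=\delta\Big(1-\frac1M\Big),\qquad n=\Big\lfloor\frac1{1-s}\Big\rfloor,$$

$$k_c=\frac{\log M}{\Phi(s)},\qquad k_0=\frac{\log M}{-\log(1-s)},\qquad k_{\rm loc}=\frac{M-1}{\Lambda(s)}.$$

Since $-\log(1-s)\le\Phi(s)\le\log M$, we have $1\le k_c\le k_0$.

Call $(M,\delta)$ *regular* if $n=1$, or $s=1-1/n$, or $M\ge\max\{30,n^2\}$. This covers every $M$ when $\delta\le\frac12$, and every $M\ge30$ when $\delta\le\frac56$. Set $\kappa=k_c$ for regular pairs and $\kappa=k_0$ otherwise. In all cases $\kappa\le1.03\,k_c$, as shown in (8) below.

### 3.2 The Collapse Threshold

Our main tool is the following inequality.

**Theorem 1.** *Let $S$ be a $\delta$-separated set of at most $M$ sentences. Every NAR model $q$ and every distribution $r$ on $S$ satisfy*

$$\sum_{x\in S}q(x)^{\kappa/T}\le1,\qquad H(r)\le\kappa\,\bar H(r).\tag{1}$$

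For $\delta=1$ we have $\kappa=1$, and the first inequality is Hölder's. For $|S|=M$, taking $q$ uniform gives $s\le1-1/|\mathcal V|$, which is Plotkin's bound [18]. The theorem extends that bound to nonuniform models and weights, which is what the analysis of the loss requires.

**Theorem 2.** *Under Assumptions 1 and 2, if $k>\kappa$, the optimal NAR models are exactly the one-hot distributions on most probable references.*

Thus a NAR model obtains the conclusion that [19, Theorem 2] draws from convexity, even when $k/T$ is arbitrarily small.

To show sharpness, call $(M,\delta)$ *divisible* if $\delta$ is rational and either $n(n+1)\mid M$, or $s=1-1/n$ and $n\mid M$. A map $[M]\to[N]$ is *balanced* if it takes each value $M/N$ times. For a divisible pair, form a list of maps $\phi_t:[M]\to[N_t]$, $t=1,\dots,T$, containing $a$ copies of every balanced map to $[n]$ and $b$ copies of every balanced map to $[n+1]$. Choose $a,b\ge0$ so that $1-1/N_t$ has average $s$.

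The *balanced data distribution* is uniform on the $M$ sentences $(\phi_1(i),\dots,\phi_T(i))$, $i\in[M]$. Repeating the list makes $T$ arbitrarily large.

**Theorem 3.** *Let $(M,\delta)$ be regular and divisible. The balanced data distribution satisfies Assumptions 1 and 2. For every $0<k<k_c$, its unique optimal NAR model is the MLE solution.*

On these data, the probability that the optimal model samples a reference jumps at $k_c$ from $Me^{-T\Phi(s)}$ to $1$. For fixed rational $\delta<1$, rounding $M$ down to a divisible value shows that the worst-case threshold is $(1+o(1))\log M/\Phi(\delta)$ as $M\to\infty$.

The other criterion proposed in [19], the power form $-(-\frac1T\log q)^k$, has no such threshold. It gives every one-hot model infinite loss as soon as there are two references.

### 3.3 Local Optima

Shao et al. pre-train their NAR models with MLE and then fine-tune, so local optima matter. These have a different threshold.

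**Theorem 4.** *Suppose that Assumption 1 holds and there are at most $M$ references. If $k>k_{\rm loc}$, every locally optimal NAR model is one-hot on a reference. For divisible $(M,\delta)$ and $k<k_{\rm loc}$, the MLE solution is a strict local optimum for the balanced data distribution.*

For $\delta\le\frac12$ and even $M$, the two sharp thresholds are

$$k_c=\frac{\log_2M}{2\delta(1-1/M)},\qquad k_{\rm loc}=\frac{M}{2\delta}.$$

Between them, the loss has the desired global optimum, but the starting point of fine-tuning can be a strict local optimum.

### 3.4 Relaxing the Separation

Real references also differ by single synonyms. To allow this, partition them into clusters $C_1,C_2,\dots$, and let $A_{i,t}$ be the set of tokens that $C_i$ uses at position $t$. Call the clusters *$\delta$-separated* if, for every $i$, each reference $y\notin C_i$ has $y_t\notin A_{i,t}$ in at least $\delta T$ positions. Nothing is assumed inside a cluster. Put

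$$F_i(q)=\sum_{x\in C_i}p(x)q(x)^\alpha,\qquad v_i=\max_qF_i(q).$$

**Theorem 5.** *Suppose that the clusters are $\delta$-separated and $\sum_iv_i\le M\max_iv_i$, as is the case when there are at most $M$ clusters. If $k>k_0$, every optimal NAR model gives probability zero to all clusters except one. That cluster $C_i$ has maximal $v_i$, and the model maximizes $F_i$.*

With no separation at all, $\Phi$ still controls how far the output can be from a reference.

**Theorem 6.** *Under Assumption 2 alone, any argmax output $\hat x$ of an optimal NAR model satisfies*

$$\min_{x:\,p(x)>0}\frac{d(\hat x,x)}T\le\Phi^{-1}\Big(\frac{\log M}k\Big)\le\frac{\log_2M}{2k}.\tag{2}$$

*Conversely, let $(M,\delta)$ be regular and divisible, and let $k<k_c$. For any decoder that sees only the optimal model, there is a position-wise relabeling of the balanced data on which the expected distance from its output to the nearest reference is at least $sT-\sqrt{T\log M/2}$.*

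As $k\uparrow k_c$, the first bound in (2) tends to $s$. At these parameters, therefore, no decoder improves it on long sentences.

### 3.5 A Consequence for Channels

The argument behind $k_0$ also applies when tokens are replaced by noisy observations.

**Theorem 7.** *Let $W$ be a channel from $[M]$ to a finite set, with rows $W_i$. Suppose that $W_j(\operatorname{supp}W_i)\le1-\delta$ whenever $i\ne j$. Then every input $X$ and its output $Y$ satisfy $I(X;Y)\ge H(X)/k_0$.*

A *2-design* is a family of $\ell$-subsets of $[M]$, called blocks, in which every pair of points lies in the same positive number of blocks.

**Corollary 1.** *Take a 2-design with $2\le\ell<M$, let $W$ send each point to a uniformly random block containing it, and let $u$ be uniform on $[M]$. For every distribution $\nu$,*

$$D(\nu W\,\|\,uW)\le\Big(1-\frac{\log\ell}{\log M}\Big)D(\nu\,\|\,u),$$

*with equality at point masses.*

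Bristiel and Caputo [3, Theorem 1.1] proved this for the family of all $\ell$-subsets. The corollary shows that their constant needs only pairwise balance. It therefore also holds for projective planes, which have just $M$ blocks.

## 4 Examples

The values in this section come from the formulas above. We report no training experiments.

### 4.1 Size of the Thresholds

Every pair in Table 1 is regular and divisible, so each entry is the worst-case threshold up to rounding. The global thresholds are comparable to the exponents used in [19], while most of the local ones are much larger.

*Table 1: Values of $k_c$, with $k_{\rm loc}$ in parentheses.*

| | $M=6$ | $M=60$ | $M=600$ |
|---|---|---|---|
| $\delta=0.4$ | 3.88 (7.5) | 7.51 (75) | 11.56 (750) |
| $\delta=0.6$ | 2.58 (5) | 4.49 (38.3) | 6.85 (375.8) |
| $\delta=0.8$ | 1.63 (2.5) | 2.64 (15.8) | 3.99 (150.8) |

### 4.2 Word Order and Synonyms

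Consider the clusters "yesterday we {met, saw} {Anna, her}" and "we {met, saw} {Anna, her} yesterday", with independent word choices inside each. Here $\delta=1$ and $k_0=1$.

By Theorem 5, every $k>1$ makes the optimal model commit to one word order. For $k<4$ it still keeps all four sentences of that order, since the unrestricted optimum within a cluster is a product with full support. In this example, convex learning resolves the syntactic ambiguity before the lexical one.

## 5 Related Work

**Alternative Loss Functions.** The loss and the term *convex-composition* are due to Shao et al. [19], whose theorems concern unrestricted distributions. Li et al. [17] study token-level power losses for fine-tuning autoregressive models. Neither work determines when a concave sentence-level criterion has a one-hot optimum among products.

**Theory of NAR Models.** Huang et al. [14] show that the MLE error of a NAR model is at least the total correlation of the data. They interpret successful training methods as MLE on a proxy distribution, and Sun and Yang [20] construct simplified targets by an EM procedure. Lemma 1 below identifies the proxy that convex learning selects. Hamming separation also appears in recent work on product distributions that already put much of their mass on valid outputs [10; 22, Proposition C.1]. Our question is which exponent forces a model into that state.

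**Entropy Inequalities.** The equivalence of the two forms in (1) is an instance of Brascamp–Lieb duality [5]. Our pair counting is that of Plotkin [18] and of the leftover hash lemma [15]. On its own it bounds $\bar H(r)$ through the collision entropy of $r$, whereas (1) needs the larger Shannon entropy. The function $\Phi$ comes from the entropy bounds of Feder and Merhav [9] and of Harremoës and Topsøe [13]. The closest sharp inequality we know is that of Bristiel and Caputo [3]; see [4] for contraction coefficients and their extremizers. The second-order condition in the proof of Theorem 4 is a form of spectral independence [1].

## 6 Conclusion

For separated data, the exponent that makes a NAR model one-hot depends on the ambiguity and the relative separation, and not on the length. It is logarithmic in the ambiguity for global optima and linear for local optima. This gives a mechanism by which small exponents can affect NAR models far more than autoregressive ones.

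The results concern the population loss at a fixed context and length, and they do not cover latent-alignment models such as CTC. When $(M,\delta)$ is not both regular and divisible, our bound on the global threshold holds, but we do not claim that it is exact.

## Appendix A: Proofs

### A.1 Tools

For a probability vector $\nu$, write $\|\nu\|^2=\sum_i\nu_i^2$. Let $u_N$ be uniform on $N$ points. We use two published inequalities.

**Fact 1** ([13]). Every probability vector satisfies $H(\nu)\ge\Phi(1-\|\nu\|^2)$.

**Fact 2** ([8]; [7, Theorem 3.1] at the critical temperature). Every probability vector on $N\ge3$ points satisfies

$$D(\nu\|u_N)\ge\frac{(N-1)\log(N-1)}{N-2}\Big(\|\nu\|^2-\frac1N\Big).$$

If $r$ is supported on a $\delta$-separated set and $X,X'$ are independent samples from $r$, then

$$\frac1T\sum_t(1-\|r_t\|^2)=\frac{\mathbb E\,d(X,X')}{T}\ge\delta(1-\|r\|^2).\tag{3}$$

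The next lemma uses the minorization familiar from EM and from [2].

**Lemma 1.** *Let $q$ be locally optimal. Then $F(q)>0$, and the proxy distribution $r(x)=p(x)q(x)^\alpha/F(q)$ satisfies*

$$q_t=r_t\ \text{ for all }t,\qquad \log F(q)=-k\bar H(r)-D(r\|p).\tag{4}$$

*Proof.* Models with full support are dense and have $F>0$, so $F(q)>0$. Put $q'_t=(1-\theta)q_t+\theta r_t$ for $0<\theta<1$. Jensen's inequality and the concavity of the logarithm give

$$\log\frac{F(q')}{F(q)}\ge\alpha\,\mathbb E_r\log\frac{q'(X)}{q(X)}\ge\alpha\theta\sum_tD(r_t\|q_t).$$

Local optimality forces $q_t=r_t$. Averaging the identity $\log(r/p)=\alpha\log q-\log F(q)$ under $r$ gives the second claim. ∎

Finally, put $G_k(y)=(1-\delta+\delta y)^k$. For $k\ge1$ this function is convex, and $G_k(1)=1$. Hence

$$G_k(y_0)\le y_0\quad\Longrightarrow\quad G_k(y)\le y\ \text{ whenever } y_0\le y\le1.\tag{5}$$

By definition, $G_{k_0}(1/M)=1/M$.

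### A.2 Proof of Theorem 1

Let $k=\kappa$ and $Z=\max_q\sum_{x\in S}q(x)^\alpha$. Then

$$\log Z=\max_r\,[H(r)-k\bar H(r)],\tag{6}$$

where $r$ ranges over distributions on $S$. Jensen's inequality with $q_t=r_t$ gives "$\ge$". Lemma 1, applied to uniform data on $S$, gives equality at the proxy $r(x)=q(x)^\alpha/Z$ of a maximizer. So it suffices to prove either inequality in (1).

We write distributions on $S$ as vectors $(r_{[1]},\dots,r_{[M]})$, padded with zeros if $|S|<M$. For the proxy of a maximizer and any $x\in S$, the AM–GM inequality and separation give

$$Z\,r(x)=\prod_tr_t(x_t)^{k/T}\le\Big(\frac1T\sum_tr_t(x_t)\Big)^k\le G_k(r(x)).\tag{7}$$

#### Case 1: $\kappa=k_0$

This covers irregular pairs and those with $s=1-1/n$. Some $x$ has $r(x)\ge1/M$. For this $x$, (5) and (7) give $Z\le1$.

We also compare $k_0$ with $k_c$ when $n\ge2$. Let $R\in\{1/n,1/(n+1)\}$ be random with mean $1-s$, so that $\Phi(s)=-\mathbb E\log R$. Hoeffding's lemma for $\log R$ gives

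$$J:=\Phi(s)+\log(1-s)\le\tfrac18\log^2\tfrac32\le0.03\log2\le0.03\log\tfrac1{1-s}.\tag{8}$$

Thus $k_0\le1.03\,k_c$ and $J\le0.03\,\Phi(s)$.

#### Case 2: $n\ge2$ and $M\ge\max\{30,n^2\}$

Here $k=k_c$. Let $\sigma=n(n+1)\log(1+1/n)$, the slope of $\Phi$ on $[1-\frac1n,1-\frac1{n+1}]$. Put

$$K=k\sigma\delta,\qquad y_0=\frac1{2K},\qquad\lambda=My_0 .$$

*Step 1: $\lambda\ge M^{0.08}$.* We use three elementary bounds:

$$\frac{\Phi(s)}s\ge\frac{n\log n}{n-1},\qquad (n+1)\log\Big(1+\frac1n\Big)\le3\log\frac32,\qquad\frac{\log n}{n-1}\ge\frac{\log\sqrt M}{\sqrt M-1}.$$

The first follows from the convexity of $\Phi$. The other two follow from monotonicity in $n$ and $2\le n\le\sqrt M$. Together they give

$$\lambda=\frac{M-1}{2\sigma\log M}\cdot\frac{\Phi(s)}s\ge\frac{\sqrt M+1}{12\log(3/2)}.$$

At $M=30$ the right side exceeds $1.33$, while $30^{0.08}<1.32$. Its ratio to $M^{0.08}$ increases with $M$.

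*Step 2: $G_k(y_0)\le y_0$.* We have $1-\delta+\delta y_0=(1-s)+\delta y_0(1-1/\lambda)$ and $\sigma(1-s)\ge n\log(1+1/n)\ge2\log\frac32$. Using (8), the bound $1-1/\lambda\le\log\lambda$ and Step 1,

$$\begin{aligned}\log G_k(y_0)&\le k\log(1-s)+\frac{1-1/\lambda}{2\sigma(1-s)}\\&\le-\log M+0.03\log M+0.62\log\lambda\\&\le-\log M+\log\lambda=\log y_0 .\end{aligned}$$

*Step 3: $Z\le1$.* Suppose $Z>1$. By (5), (7) and Step 2, every entry of the proxy $r$ is less than $y_0$. Also $1/M\le y_0$. Put $\varepsilon=\|r\|^2-1/M=\|r-u_M\|^2$. Since $(y\log y)''\ge2K$ on $(0,y_0]$, Taylor's theorem gives

$$H(r)\le\log M-K\varepsilon.$$

Fact 1, (3) and the convexity of $\Phi$ give

$$k\bar H(r)\ge k\Phi(s-\delta\varepsilon)\ge k\Phi(s)-k\sigma\delta\varepsilon=\log M-K\varepsilon.$$

Hence $\log Z=H(r)-k\bar H(r)\le0$, a contradiction.

#### Case 3: $n=1$

Now $k_c=c/\delta$, where $c=\frac{M\log_2M}{2(M-1)}$. We prove the entropy inequality for an arbitrary $r$.

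*Step 1: reduction to pair weights.* It suffices to find symmetric weights $\psi_{ij}\ge0$ on pairs of distinct indices, vanishing when $r_{[i]}r_{[j]}=0$, such that

$$\sum_{i\in A,\ j\notin A}\psi_{ij}\le h(r(A))\ \text{ for all }A\subseteq[M],\qquad c\sum_{i<j}\psi_{ij}\ge H(r).\tag{9}$$

To see this, we use the inequality $\sum_vh(\nu_v)\le2H(\nu)$, valid for every probability vector [16]. For completeness, let $\chi(a)=-a\log a+(1-a)\log(1-a)$. If $0<a\le b$ and $a+b\le1$, then $\chi'(a)-\chi'(b)=\log\frac{b(1-b)}{a(1-a)}\ge0$. So $\chi(a)+\chi(b)\ge\chi(a+b)$, and $\sum_v\chi(\nu_v)\ge\chi(1)=0$, which is the inequality.

Position $t$ partitions $S$ by token. By (9), the pairs it separates have total weight at most $\frac12\sum_vh(r_t(v))\le H(r_t)$. Each pair in $S$ is separated at least $\delta T$ times. Hence $\bar H(r)\ge\delta\sum_{i<j}\psi_{ij}\ge H(r)/k_c$.

*Step 2: $M=2$ and $M=3$.* For $M=2$, take $\psi_{12}=H(r)$. For $M=3$ and $\{i,j,l\}=[3]$, take

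$$\psi_{ij}=\tfrac12\big(h(r_{[i]})+h(r_{[j]})-h(r_{[l]})\big).$$

These weights are nonnegative because $h$ is subadditive, and they satisfy the cut conditions with equality.

Let $X\sim r$ and let $Y$ be a uniformly random pair containing $X$. Then $H(X|Y)=\frac32H(r)-\frac12\sum_ih(r_{[i]})$. Theorem 7, whose proof is independent of this one, gives $H(X|Y)\le\frac{\log2}{\log3}H(r)$. Therefore

$$\sum_{i<j}\psi_{ij}=\frac12\sum_ih(r_{[i]})\ge\Big(\frac32-\frac{\log2}{\log3}\Big)H(r)\ge0.86\,H(r).$$

Since $1/c<0.85$, this proves (9).

*Step 3: a tangent line.* Let $g(a)=h(a)/a$. We claim that the tangent $L$ to $g$ at any $a_0\in(0,\frac12]$ satisfies $L\le g$ on $(0,1]$. We have

$$g'(a)=\frac{\log(1-a)}{a^2},\qquad a^3g''(a)=-2\log(1-a)-\frac a{1-a}.$$

The last expression vanishes at $0$, has derivative $(1-2a)/(1-a)^2$, and tends to $-\infty$ at $1$. So for some $a_1>\frac12$, the function $g$ is convex on $(0,a_1]$ and concave on $[a_1,1]$. It remains to check $L(1)\le g(1)=0$. The value $L(1)=g(a_0)+(1-a_0)g'(a_0)$ is increasing in $a_0\in(0,\frac12]$ and equals $0$ at $a_0=\frac12$. This proves the claim.

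*Step 4: weights for $M\ge4$.* Point masses are trivial. Otherwise let $r_{[1]}=1-\eta$ be the largest entry, so that $0<\eta\le1-1/M$. Set

$$a_0=\frac{\eta M}{2(M-1)}\le\frac12,\qquad\mu=-g'(a_0)>0,$$

and let $L$ be the tangent at $a_0$. For distinct $i,j\ge2$, define

$$\psi_{1j}=L(\eta)\,r_{[j]},\qquad\psi_{ij}=\mu\,r_{[i]}r_{[j]}.$$

These weights are nonnegative, since $L(\eta)\ge L(2a_0)=h'(a_0)\ge0$. If $1\notin A$ and $r(A)=a$, the cut of $A$ has weight

$$aL(\eta)+\mu a(\eta-a)=aL(a)\le h(a).$$

Taking complements gives the remaining cut conditions.

Let $\nu=(r_{[2]},\dots,r_{[M]})/\eta$ and $\varepsilon=\|\nu\|^2-\frac1{M-1}$. Since $\frac\eta2(1-\frac1{M-1})=\eta-a_0$, the total weight is

$$\eta L(\eta)+\frac{\mu\eta^2}2(1-\|\nu\|^2)=\eta g(a_0)-\frac{\mu\eta^2}2\varepsilon.$$

We have $c\eta=a_0\log_2M$ and $\mu a_0=-\log(1-a_0)/a_0\le2\log2$. Thus

$$c\sum_{i<j}\psi_{ij}\ge h(a_0)\log_2M-\eta\varepsilon\log M.$$

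On the other hand, $H(r)=h(\eta)+\eta\log(M-1)-\eta D(\nu\|u_{M-1})$. So (9) follows from the two inequalities

$$D(\nu\|u_{M-1})\ge\varepsilon\log M,\tag{10}$$

$$h(a_0)\log_2M\ge h(\eta)+\eta\log(M-1).\tag{11}$$

*Step 5: proof of (10).* Put $m=M-2\ge2$. The function $j\mapsto\log(1+1/j)$ is convex, so

$$\log m=\sum_{j=1}^{m-1}\log(1+1/j)\ge(m-1)\log(1+2/m).$$

This rearranges to $\frac{m\log m}{m-1}\ge\log M$. Now apply Fact 2 with $N=M-1$.

*Step 6: proof of (11).* Let $D_N(\rho)$ be the divergence from $u_N$ of the mixture that gives weight $\rho$ to a point mass and weight $1-\rho$ to $u_N$. Then

$$D_N(0)=D_N'(0)=0,\qquad D_N(1)=\log N,\qquad D_N''(\rho)=\frac{N-1}{(1-\rho)(1+(N-1)\rho)}.$$

The ratio $D_M''/D_2''=(M-1)(1+\rho)/(1+(M-1)\rho)$ is decreasing. Two applications of the monotone form of l'Hôpital's rule show that $D_M/D_2$ is decreasing. Hence $D_M(\rho)\ge D_2(\rho)\log_2M$.

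At $\rho=1-2a_0$ we have $D_2=\log2-h(a_0)$ and $D_M=\log M-h(\eta)-\eta\log(M-1)$. This gives (11). ∎

### A.3 Proof of Theorem 2

Suppose $q$ is not one-hot. Let $S$ consist of the $M$ references with the largest $q(x)$, or of all references if there are fewer. The weights $p(x)/p_{\max}$ lie in $[0,1]$ and sum to at most $M$, so

$$F(q)\le p_{\max}\sum_{x\in S}q(x)^{k/T}.$$

Every $q(x)$ is less than $1$, so each nonzero term is strictly smaller than $q(x)^{\kappa/T}$. Theorem 1 gives $F(q)<p_{\max}$. The one-hot model at $x$ has value $p(x)$, and the claim follows. ∎

### A.4 Proof of Theorem 3

A uniformly random balanced map to $[N]$ separates two given points with probability $(1-1/N)/(1-1/M)$. Any two references therefore differ in exactly $\delta T$ positions, and $p_{\max}=1/M$.

The MLE solution is uniform on $[N_t]$ at position $t$. Since $\Phi$ is linear between consecutive nodes, it gives each reference probability

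$$\prod_tN_t^{-1}=e^{-T\Phi(s)}=M^{-T/k_c}.$$

For any NAR model, let $y_i$ be the value of $q(x)^{k_c/T}$ at the $i$th reference. Theorem 1 gives $\sum_iy_i\le1$. For $k<k_c$, strict concavity gives

$$F(q)=\frac1M\sum_iy_i^{k/k_c}\le M^{-k/k_c},$$

with equality exactly when every $y_i=1/M$. The MLE solution attains equality. Any optimal model therefore has proxy $r=p$, and Lemma 1 gives $q_t=p_t$. ∎

### A.5 Proof of Theorem 4

Let $q$ be locally optimal with proxy $r$, and suppose that $r$ has $m\ge2$ support points. We show that $k\le k_{\rm loc}$. For larger $k$, it follows that $r$ is a point mass on a reference, and Lemma 1 gives $q=r$.

Let $E$ be the $(m-1)$-dimensional space of centered functions in $L^2(r)$, with norm $\|\cdot\|_r$. Let $P_t$ be the orthogonal projection in $E$ onto the functions of $X_t$. Its rank is $N_t-1$, where $N_t=|\operatorname{supp}r_t|$.

For $g_t$ in the range of $P_t$, put $q_t^\theta\propto q_te^{\theta g_t}$. Since $q_t=r_t$,

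$$\begin{aligned}\log\frac{F(q^\theta)}{F(q)}&=\log\mathbb E_re^{\alpha\theta\sum_tg_t}-\alpha\sum_t\log\mathbb E_re^{\theta g_t}\\&=\frac{\alpha\theta^2}2\Big(\alpha\Big\|\sum_tg_t\Big\|_r^2-\sum_t\|g_t\|_r^2\Big)+O(\theta^3).\end{aligned}\tag{12}$$

Let $g$ be a unit eigenvector of $\sum_tP_t$ for its largest eigenvalue $\beta$, and take $g_t=P_tg$. The bracket in (12) equals $\alpha\beta^2-\beta$, so $\alpha\beta\le1$. Taking traces gives

$$\alpha\sum_t(N_t-1)\le m-1.$$

Put $s_m=\delta(1-1/m)$. A probability vector on $N_t$ points has squared norm at least $1/N_t$. So (3), applied to the uniform distribution on $\operatorname{supp}r$, gives $\frac1T\sum_t(1-1/N_t)\ge s_m$. By convexity, $\frac1T\sum_t(N_t-1)\ge\Lambda(s_m)$. Hence $k\le(m-1)/\Lambda(s_m)$.

Since $m\le M$, it remains to show that $\Lambda(s_m)/(m-1)$ is nonincreasing on integers $m\ge2$. As $\Lambda$ is the maximum of its linear pieces, this quantity equals $\max_jb(j,m)$, where

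$$b(j,m)=\frac{j(j+1)\delta}m-\frac{j(j-1)}{m-1}.$$

At $m+1$, the maximum is attained by some $j\le m$ with $s_{m+1}\ge1-1/j$. If $j<m$, then

$$b(j,m)-b(j,m+1)=\frac jm\Big(\frac{(j+1)\delta}{m+1}-\frac{j-1}{m-1}\Big)\ge\frac{j(j-1)}m\Big(\frac{j+1}{jm}-\frac1{m-1}\Big)\ge0.$$

If $j=m$, then $b(m,m+1)=1-m(1-\delta)\le1-(m-1)(1-\delta)=b(m-1,m)$. This proves the first claim.

For the balanced data, the MLE solution has proxy $r=p$, so $q_t=r_t$ and (12) applies. The operator $\sum_tP_t$ commutes with all permutations of the references. It is therefore a scalar $\beta$ on $E$, and its trace gives $\beta=T\Lambda(s)/(M-1)$. For $g=\sum_tg_t$,

$$\|g\|_r^2=\sum_t\langle P_tg,g_t\rangle\le\sqrt\beta\,\|g\|_r\Big(\sum_t\|g_t\|_r^2\Big)^{1/2}.$$

If $k<k_{\rm loc}$, then $\alpha\beta<1$, so the quadratic form in (12) is negative definite. The MLE solution is thus a strict local optimum among models supported on the tokens used at each position. Any nearby model with mass on unused tokens is strictly improved by removing that mass and renormalizing. This proves the second claim. ∎

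### A.6 Proof of Theorem 5

Let $q$ be optimal with proxy $r$, and put $y_i=F_i(q)/v_i\in[0,1]$. We have

$$\sum_iv_iy_i=F(q)\ge\max_iv_i\ge\frac1M\sum_iv_i.$$

So some $i$ has $y_i\ge1/M$. Moreover $r(C_i)=v_iy_i/F(q)\le y_i$.

Conditioning each $q_t$ on $A_{i,t}$ shows that $F_i(q)\le v_i\prod_tq_t(A_{i,t})^\alpha$. Lemma 1, the AM–GM inequality and separation now give

$$y_i\le\Big(\frac1T\sum_tr_t(A_{i,t})\Big)^k\le G_k(r(C_i))\le G_k(y_i).$$

For $k>k_0$ and $1/M\le y<1$, (5) gives $G_k(y)<G_{k_0}(y)\le y$. Hence $y_i=1$, and the displayed chain forces $r(C_i)=1$. Thus $q$ vanishes on every other cluster, and $F_i(q)=v_i=F(q)\ge\max_jv_j$. ∎

### A.7 Proof of Theorem 6

An optimal model has $F(q)\ge p_{\max}\ge1/M$, so (4) gives $\bar H(r)\le\log M/k$. Since $q_t=r_t$, we have $r_t(\hat x_t)=\max_vr_t(v)\ge\|r_t\|^2$. Convexity and Fact 1 give

$$\Phi\Big(\frac{\mathbb E_r\,d(\hat x,X)}T\Big)\le\frac1T\sum_t\Phi(1-\|r_t\|^2)\le\bar H(r).$$

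The proxy is supported on references, which proves the first bound in (2). The second follows from $\Phi(y)\ge2y\log2$.

For the converse, relabel position $t$ of the balanced data by a uniformly random permutation of $[N_t]$, independently over $t$. By Theorem 3, the optimal model does not depend on these permutations, and so neither does the decoder's output.

Conditionally on that output, its distance to each reference is a sum of $T$ independent Bernoulli variables with total mean at least $sT$. Hoeffding's lemma and the maximal inequality for $M$ sub-Gaussian variables show that the expected minimum distance is at least $sT-\sqrt{T\log M/2}$. Some fixed relabeling attains this bound. ∎

### A.8 Proof of Theorem 7 and Corollary 1

The function $Q\mapsto\sum_ie^{-k_0D(W_i\|Q)}$ is continuous on output distributions. Let $Q$ attain its maximum $Z$, and put $\pi_i=e^{-k_0D(W_i\|Q)}/Z$.

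By Jensen's inequality, replacing $Q$ with $\pi W$ increases the logarithm of this function by at least

$$k_0\sum_i\pi_i\big[D(W_i\|Q)-D(W_i\|\pi W)\big]=k_0D(\pi W\|Q),$$

where the sum is over $\pi_i>0$. Hence $Q=\pi W$.

Choose $i$ with $\pi_i\ge1/M$. Since $D(W_i\|Q)\ge-\log Q(\operatorname{supp}W_i)$, the hypothesis and (5) give

$$Z\pi_i\le Q(\operatorname{supp}W_i)^{k_0}\le G_{k_0}(\pi_i)\le\pi_i.$$

So $Z\le1$. For any input distribution $\nu$, Jensen's inequality then gives

$$H(X)-k_0I(X;Y)=\sum_i\nu_i\log\frac{e^{-k_0D(W_i\|\nu W)}}{\nu_i}\le\log Z\le0.$$

This proves the theorem.

In a 2-design, a random block through $j$ contains another given point with probability $1-\delta=(\ell-1)/(M-1)$. Hence $1-s=\ell/M$, and the theorem reads

$$H(X|Y)\le\frac{\log\ell}{\log M}H(X).$$

Under the uniform input, $X$ is uniform on the observed block. The chain rule for divergence therefore gives

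$$D(\nu W\|uW)=D(\nu\|u)-\big(\log\ell-H(X|Y)\big)\le\Big(1-\frac{\log\ell}{\log M}\Big)D(\nu\|u).$$

At a point mass both entropies vanish, and equality holds. ∎
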